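# Integer rounding for divisible cutting stock problems: a proof on one strip

Claude

*Autonomous unpublished manuscript*

Marcotte (1985) proved that the cutting stock problem has the integer round-up property when each piece length divides the next. We give a short proof that writes down an optimal solution directly, with no induction and no analysis of a packing heuristic. The rolls are sawn into segments and joined into one strip, and the pieces are laid along the strip from longest to shortest. No piece then crosses a joint. The same observation settles the case in which the lengths all divide the roll length and form two divisibility chains.

*Key words:* Cutting Stock Problem, Divisible Lengths, Integer Decomposition, Integer Rounding.

## 1. Introduction

Let $a_1,\dots,a_n$ (the piece lengths) and $b$ (the roll length) be positive integers with $a_j\le b$ for all $j$. A *pattern* is a vector $x\in\mathbb Z^n_+$ with $ax\le b$. Write $P$ for the convex hull of the patterns and $M$ for the matrix whose rows are the maximal patterns. An *order* $w\in\mathbb Z^n_+$ asks for $w_j$ pieces of type $j$, each of length $a_j$, and gives rise to the problem

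$$\min\{1\cdot y \mid yM\ge w,\ y\ge 0,\ y \text{ integral}\}. \tag{CS}$$

Let $s_w^*$ be its value and $r_w^*$ the value of its linear relaxation. Always $\lceil r_w^*\rceil\le s_w^*$. Also $s_w^*\le k$ whenever $w$ is a sum of $k$ patterns, because each pattern lies below a row of $M$. The *integer round-up* (IRU) property means that $s_w^*=\lceil r_w^*\rceil$ for every order $w$. The *integral decomposition* property means that, for every positive integer $k$, each integral point of $kP$ is a sum of $k$ patterns.

The main theorem of Marcotte (1985, Theorem 4.7 and Corollary 4.8) gives both properties when $a_1\mid a_2\mid\cdots\mid a_n$. Her proof fills one roll by First-Fit Decreasing, checks that the remaining order still satisfies a system of inequalities, and proceeds by induction. It passes to the IRU property through a theorem of Baum and Trotter (1981).

The shortest earlier route we know is the greedy argument for the optimality of First-Fit Decreasing on divisible lengths, a result of Coffman, Garey and Johnson (1987). One inserts the pieces longest first, maintains that every load is a multiple of the current length, and shows that a piece fitting nowhere would violate one of Marcotte's inequalities. Alternatively, once these inequalities are known to describe $P$, one can triangulate $P$ by the chimney construction (Haase, Paffenholz, Piechnik and Santos (2021), Section 2.2).

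The proof below places all the pieces at once. Its ingredients have precedents. The segments are the knapsack "parts" of Detti (2009; 2014, Section 2), who uses them in a recursive algorithm and pools them across knapsacks. Our Theorem 3.1 is implicit in that work. Lemma 2.2 is the alignment principle behind the standard construction of prefix codes from Kraft's (1949) inequality. Laying jobs on a line and then cutting the line is McNaughton's (1959) wrap-around rule. What we contribute is the proof obtained by putting the segments and the pieces on a single strip.

Section 2 contains two one-line lemmas. Section 3 proves the main theorem, including Marcotte's refinement with full rolls and her description of $P$. Sections 4 and 5 treat her other two classes. No outside result is used beyond elementary linear programming.

## 2. Two lemmas

In this section and the next, $a_1\mid a_2\mid\cdots\mid a_n$. For real $t\ge0$, let $\lfloor t\rfloor_j$ be the largest multiple of $a_j$ not exceeding $t$. For $x\in\mathbb R^n$, put

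$$L_j(x)=a_jx_j+\cdots+a_nx_n .$$

We set $\lfloor t\rfloor_{n+1}=L_{n+1}(x)=0$. Note that $\lfloor t\rfloor_{j+1}\le\lfloor t\rfloor_j$.

**Lemma 2.1.** *If $x\in\mathbb Z_+^n$ and $ax\le t$, then $L_j(x)\le\lfloor t\rfloor_j$ for all $j$. In particular, $L_j(x)\le\lfloor b\rfloor_j$ holds throughout $P$.*

**Proof.** $L_j(x)$ is a multiple of $a_j$ and is at most $t$. The last assertion follows by convexity. □

**Lemma 2.2.** *Lay the pieces of an order $w$ end to end from $0$, taking the types in the sequence $n,n-1,\dots,1$. Then each piece of type $j$ lies in $[0,L_j(w)]$, between two consecutive multiples of $a_j$.*

**Proof.** These pieces fill $[L_{j+1}(w),L_j(w)]$, and $a_j$ divides $L_{j+1}(w)$. □

## 3. Cutting stock problems with $a_1\mid a_2\mid\cdots\mid a_n$

The proof is no longer if the rolls have different lengths, so we allow this.

**Theorem 3.1.** *Suppose that $a_1\mid\cdots\mid a_n$. Let $b_1,\dots,b_k\ge0$ be real numbers, and let $w\in\mathbb Z^n_+$ satisfy*

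$$L_j(w)\le \lfloor b_1\rfloor_j+\cdots+\lfloor b_k\rfloor_j\qquad(j=1,\dots,n). \tag{3.2}$$

*Then $w=x^1+\cdots+x^k$ with $x^i\in\mathbb Z^n_+$ and $ax^i\le b_i$ for each $i$.*

**Proof.** For each $j$, saw from roll $i$ a segment *of class $j$*, of length $\lfloor b_i\rfloor_j-\lfloor b_i\rfloor_{j+1}$. This length is a nonnegative multiple of $a_j$, and the segments of roll $i$ add up to $\lfloor b_i\rfloor_1\le b_i$. Join all the segments into a strip starting at $0$: first those of class $n$, then those of class $n-1$, and so on. Lay the pieces along the strip as in Lemma 2.2.

The segments of classes $j,\dots,n$ cover $[0,\sum_i\lfloor b_i\rfloor_j]$, and their ends are multiples of $a_j$. By (3.2) and Lemma 2.2, a piece of type $j$ lies in this interval, between consecutive multiples of $a_j$. It therefore lies within a single segment. Give it to the roll from which that segment came. □

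The solution is explicit. If $T_i$ is the part of the strip taken from roll $i$, then

$$x^i_j=\frac1{a_j}\,\operatorname{length}\bigl(T_i\cap[L_{j+1}(w),L_j(w)]\bigr).$$

For example, with $a=(1,3,6)$, $w=(5,3,1)$ and two rolls of length $10$, the strip is as follows.

| Roll | 1 | 2 | 1 | 2 | 1 | 2 |
|---|---|---|---|---|---|---|
| Segment | 6 | 6 | 3 | 3 | 1 | 1 |
| Pieces | 6 | 3, 3 | 3 | 1, 1, 1 | 1 | 1 |

**Corollary 3.3** (Marcotte's Corollary 4.8). *If $a_1\mid\cdots\mid a_n$, then $P$ has the integral decomposition property and* (CS) *has the* IRU *property.*

**Proof.** Let $w$ be an order. If $w\in kP$, or if $k=\lceil r_w^*\rceil$, then $w$ is dominated by a nonnegative combination of patterns of total weight at most $k$. Lemma 2.1 gives $L_j(w)\le k\lfloor b\rfloor_j$ for all $j$. By Theorem 3.1, $w$ is a sum of $k$ patterns. □

This completes the proof of the rounding theorem. The two finer statements in Marcotte's Section 4 also follow from Theorem 3.1.

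**Corollary 3.4** (Marcotte's Theorem 4.7). *Suppose that $1=a_1\mid\cdots\mid a_n$. Let $r>0$ be real, and let $x\in\mathbb R^n_+$ be such that $x_2,\dots,x_n$ are integers, $ax=rb$, and $L_j(x)\le r\lfloor b\rfloor_j$ for all $j$. Put $k=\lceil r\rceil$ and $\theta=r-k+1$. Then $x=x^1+\cdots+x^k$, where $x^i\in\mathbb Z^n_+$ and $ax^i=b$ for $i<k$, while $x^k\ge0$ and $ax^k=\theta b$.*

**Proof.** Take $w=(0,x_2,\dots,x_n)$, $b_1=\cdots=b_{k-1}=b$ and $b_k=\theta b$. The number $L_j(w)-(k-1)\lfloor b\rfloor_j$ is a multiple of $a_j$ and is at most $\theta b$, so it is at most $\lfloor\theta b\rfloor_j$. Thus (3.2) holds.

Decompose $w$ by Theorem 3.1, and raise the first coordinate of each $x^i$ until $ax^i=b_i$. For $i<k$ the increase is an integer. The vector $\sum_i x^i$ agrees with $x$ in coordinates $2,\dots,n$. It also agrees in the first, since $a\sum_i x^i=rb=ax$. □

**Corollary 3.5** (Marcotte's Theorem 4.9). *If $a_1\mid\cdots\mid a_n$, then*

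$$P=\{x\in\mathbb R^n_+\mid L_j(x)\le\lfloor b\rfloor_j\ \text{ for } j=1,\dots,n\}.$$

**Proof.** The right-hand side is a rational polytope, and it contains $P$ by Lemma 2.1. Given one of its vertices $x$, choose a positive integer $k$ with $kx$ integral. By Theorem 3.1, $kx$ is a sum of $k$ patterns, so $x\in P$. □

## 4. Cutting stock problems with two chains of divisors of $b$

In this class First-Fit Decreasing is no longer optimal: it uses three rolls of length $12$ for the pieces $6,4,4,4,3,3$, although two suffice. The strip still works, because it has two ends.

**Theorem 4.1** (Marcotte's Theorem 5.1). *Suppose that $a_1\mid\cdots\mid a_p$, that $a_{p+1}\mid\cdots\mid a_n$, and that every $a_j$ divides $b$. Then $P$ has the integral decomposition property and* (CS) *has the* IRU *property.*

**Proof.** Let $w$ be an order. If $w\in kP$, or if $k=\lceil r^*_w\rceil$, then $aw\le kb$. Join $k$ whole rolls into the strip $[0,kb]$. Lay the first chain from the left end and the second from the right end, each longest first. They do not overlap. By Lemma 2.2, and since $a_j\mid kb$, each piece of type $j$ lies between consecutive multiples of $a_j$. Every joint is a multiple of $b$, hence of $a_j$, so no piece crosses a joint. Thus $w$ is a sum of $k$ patterns. □

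## 5. Cutting stock problems with two lengths

Marcotte's remaining class does not involve divisibility. We include it for completeness. The argument is essentially hers, and we claim no simplification here.

**Theorem 5.1** (Marcotte's Corollary 3.2). *If $n=2$, then* (CS) *has the* IRU *property.*

**Proof.** The relaxation has two constraints, so some optimal solution uses at most two patterns $u$ and $v$. After increasing one weight, we have $\mu u+\nu v\ge w$ with $\mu,\nu\ge0$ and $\mu+\nu=k=\lceil r_w^*\rceil$. If $\mu$ and $\nu$ are integers, we are done.

Otherwise their fractional parts add up to $1$. The positive part of $w-\lfloor\mu\rfloor u-\lfloor\nu\rfloor v$ is then an integral vector dominated by a convex combination of $u$ and $v$, so it is a pattern. Hence $\lfloor\mu\rfloor+\lfloor\nu\rfloor+1=k$ patterns cover $w$. □

## 6. Conclusion

Both of Marcotte's divisibility theorems follow from one fact: a piece lying between consecutive multiples of its length cannot cross a joint placed at such a multiple.

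For Corollary 3.3 taken alone, the greedy argument recalled in Section 1 also takes only a few lines, and we do not claim to improve on its length. The simplification is one of structure. The strip proof has no sequence of partial packings, no invariant to maintain and no failure case to exclude. It gives the packing by a formula, and it carries over directly to two chains of divisors of $b$, where First-Fit Decreasing fails.
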